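# A Halpern Method for Split Mixed Equilibrium Problems With Sampled Bifunctions, Multiple Output Sets and Non-Compact Multi-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split mixed equilibrium problem with multiple output sets over the common endpoints of finitely many multi-valued strictly pseudo-contractive mappings. Each bifunction may be the expectation of a random monotone bifunction, and the samples need not have a common solution. We give a Halpern method which uses one sample per iteration and no operator norms. In separable Hilbert spaces it converges strongly, almost surely, to the solution nearest to the anchor. We assume measurability, integrable lower bounds, and a centred sample subgradient at that solution with a finite superlinear moment. Any prescribed superlinear moment suffices, whereas no method succeeds for all problems with only a first moment. The multi-valued mappings need not be continuous or compact-valued, provided that points of their values are chosen by a suitable rule. For exact data our theorem covers the iteration of Nkwuda, Oguntuase, Abass and Aphane, with corrected parameter conditions and such a rule. An example shows that their theorem is false without one.

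*Key words and phrases.* split mixed equilibrium problem; multiple output sets; stochastic proximal point method; multi-valued mappings; Halpern iteration.

## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space. Given $F:K\times K\to\mathbb R$ and $\psi:K\to\mathbb R\cup\{+\infty\}$, the Mixed Equilibrium Problem asks for $x\in\operatorname{dom}\psi$ with

$$F(x,y)+\psi(y)-\psi(x)\ge0,\quad\forall\,y\in K.\tag{1.1}$$

Its solution set is written $MEP(F,\psi)$. The case $\psi=0$ is the equilibrium problem of Blum and Oettli [4]. Split problems, in which a linear image of the unknown is also constrained, go back to Censor and Elfving [6]. Kazmi and Rizvi [17] studied them for equilibrium problems, and Reich et al. [22] allowed several output sets.

Nkwuda et al. [20] considered bounded linear operators $A_j:H\to H_j$, with $A_0=I$, and multi-valued strictly pseudo-contractive mappings $S_i$ whose fixed points $x$ satisfy $S_ix=\{x\}$. Their solution set is thus

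$$\Omega=\{x\in H:\ S_ix=\{x\}\ (1\le i\le m),\quad A_jx\in MEP(F_j,\psi_j)\ (0\le j\le N)\}.\tag{1.2}$$

With $T^{F_j}_r$ denoting the resolvent, they proposed

$$\begin{cases}u_n=\sum_{j=0}^N\theta_{j,n}\big(x_n-\gamma_{j,n}A_j^*(I-T^{F_j}_{r_n})A_jx_n\big),\\ y_n=\beta_0u_n+\sum_{i=1}^m\beta_iz_n^i,\quad z^i_n\in S_iu_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases}\tag{1.3}$$

Their main theorem asserts that $x_n\to P_\Omega u$ without compactness. Its proof, however, treats weak limits of approximate fixed points as fixed points. This demiclosedness property can fail, and so can the theorem (Example 3.1). Godwin et al. [12] obtained strong convergence of a self-adaptive viscosity method for a related problem with infinitely many multi-valued demicontractive mappings. Demiclosedness is the customary hypothesis in results of that type. Bauschke et al. [2] avoided it for single-valued mappings by projecting onto a growing intersection of half-spaces.

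These methods need exact data. We study the more general case

$$F_j(x,y)=\mathbb E\,f_j(\xi;x,y),\tag{1.4}$$

where the law of $\xi$ is unknown and only resolvents of the samples $f_j(\xi;\cdot,\cdot)$ can be computed.

The closest earlier result for this kind of information is due to Bianchi [3]. For one random maximal monotone operator, under square-integrability assumptions, he proved almost sure *weak* convergence of *averages* of the stochastic proximal point iterates. Convergence of regularized or anchored iterates is known for one finite-dimensional Lipschitz variational inequality [18] and for stochastic gradient methods [8, 16]. Iiduka [15] obtained it for a mean of nonexpansive mappings, using growing batches. The stochastic Haugazeau method of Madariaga [19] handles many constraints, but it seeks a common fixed point of the sampled operators. None of these results covers (1.2) with (1.4). Moreover, inserting sample resolvents into (1.3) can fail for every choice of parameters (Example 3.2).

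**Remark 1.1.** If $\xi$ is constant, then (1.2), (1.4) is the problem of [20]. If $N=0$ and $S_i=I$, it is a single stochastic mixed equilibrium problem.

**Questions:**

1. Can $z_n^i$ be chosen so that (1.3) converges without compactness or demiclosedness?
2. Can $P_\Omega u$ be found from one sample per iteration, without any resolvent of the $F_j$?
3. How many moments does this require?

Theorem 3.1 answers the first two questions affirmatively under Assumption 3.1. The method adds one auxiliary vector per output set to (1.3). The theorem needs neither condition (A5) of [20] nor upper semicontinuity of $F_j$ in its first argument. Corollary 3.1 and Theorem 3.2 answer the third question: any prescribed superlinear moment of the noise at the solution is enough, and the first moment is not.

Several ingredients are classical. Anchoring is due to Halpern [13], and its combination with vanishing steps appears in Bruck [5]. Averaging Minty's inequality is the standard ergodic argument, as in [3]. Lipschitz envelopes are used as in epigraphical laws of large numbers [14]. Other sources are credited where they are used.

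## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with the Hausdorff metric $\mathcal H$. As in [20], $S:H\to CB(H)$ is *$\kappa$-strictly pseudo-contractive*, $0\le\kappa<1$, if for all $x,y\in H$ and $z\in Sx$ there is $v\in Sy$ with

$$\mathcal H(Sx,Sy)^2\le\|x-y\|^2+\kappa\|(x-z)-(y-v)\|^2.\tag{2.1}$$

Put $End(S)=\{x:Sx=\{x\}\}$ and $R_S(x)=\sup_{z\in Sx}\|x-z\|$.

We use the following conditions on $F:K\times K\to\mathbb R$, for all $x,y,w\in K$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(w-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The first lemma is essentially known [4]. We include the argument to show that no further condition is needed.

**Lemma 2.1.** *Let $F$ satisfy (A1)–(A4), and let $\psi$ be proper, convex and lower semicontinuous on $K$.*

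*(i) For $a\in H$ and $r>0$ there is a unique $w=T^F_ra\in\operatorname{dom}\psi$ such that*

$$F(w,y)+\psi(y)-\psi(w)+\tfrac1r\langle y-w,w-a\rangle\ge0,\quad\forall\,y\in K.\tag{2.2}$$

*The mapping $T_r^F$ is nonexpansive.*

*(ii) $MEP(F,\psi)=\bigcap_{y\in\operatorname{dom}\psi}\{w\in K:F(y,w)+\psi(w)\le\psi(y)\}$. In particular, this set is closed and convex.*

*Proof.* For $y\in\operatorname{dom}\psi$ put
$$G_y(w)=F(y,w)+\psi(w)-\psi(y)+\tfrac1r\langle w-a,w-y\rangle.$$
The set $C_y=\{w\in K:G_y(w)\le0\}$ is closed, convex and bounded, hence weakly compact. If $w=\sum t_ky_k$ is a convex combination of points of $\operatorname{dom}\psi$, then (A1), (A2) and convexity give $\sum t_kG_{y_k}(w)\le0$. Thus $w\in\bigcup_kC_{y_k}$, and Fan's KKM lemma [11] yields $w\in\bigcap_yC_y$.

Let $y\in\operatorname{dom}\psi$ and $y_t=w+t(y-w)$, $0<t<1$. Since $w\in C_{y_t}$,
$$0\le tF(y_t,y)+(1-t)F(y_t,w)\le tF(y_t,y)+t(1-t)\big[\psi(y)-\psi(w)+\tfrac1r\langle y-w,w-a\rangle\big].$$
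Divide by $t$ and use (A3) to obtain (2.2). Adding two instances of (2.2) gives $\|w-w'\|^2\le\langle w-w',a-a'\rangle$, which completes (i).

In (ii), "$\subset$" follows from (A2). The reverse inclusion follows from the argument with $y_t$, without the inner product term. □

Part (ii) of the next lemma adapts the approximate endpoint argument that Panyanak [21] used for nonexpansive mappings. Part (iii) shows that nearest points can take the place of farthest points.

**Lemma 2.2.** *Let $S$ satisfy (2.1), and let $p\in End(S)$.*

*(i) For $z\in Sx$ we have $\|z-p\|^2\le\|x-p\|^2+\kappa\|x-z\|^2$, or equivalently*

$$2\langle x-z,x-p\rangle\ge(1-\kappa)\|x-z\|^2.\tag{2.3}$$

*The set $End(S)$ is closed and convex.*

*(ii) If $x_k\rightharpoonup x$ and $R_S(x_k)\to0$, then $x\in End(S)$.*

*(iii) Let $\sigma\ge2/(1-\kappa)$, $x,q\in H$ and $t=x+\sigma(q-x)$. If $z\in Sx$ and $\|z-t\|^2\le d(t,Sx)^2+\varepsilon$, then*
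$$R_S(x)^2\le4\sigma\|x-z\|\,\|x-q\|+4\sigma^2\|p-q\|^2+2\varepsilon.$$

*Proof.* (i) Take $y=p$ in (2.1). Conversely, if a point $p$ satisfies (2.3) for all $x$ and all $z\in Sx$, then the choice $x=p$ gives $Sp=\{p\}$. Hence $End(S)$ is an intersection of closed half-spaces.

(ii) Let $z\in Sx$. We have $\|z-x_k\|\le\mathcal H(Sx,Sx_k)+R_S(x_k)$, so (2.1) gives
$$\|z-x_k\|^2\le\|x-x_k\|^2+\kappa\|x-z\|^2+o(1).$$
The left side equals $\|z-x\|^2+\|x-x_k\|^2+o(1)$. Therefore $z=x$.

(iii) For $z'\in Sx$ put
$$E(z')=\|z'-t\|^2-\|x-t\|^2=\|x-z'\|^2-2\sigma\langle x-z',x-q\rangle.$$
By (2.3),
$$E(z')\le-\|x-z'\|^2+2\sigma\|x-z'\|\,\|p-q\|\le-\tfrac12\|x-z'\|^2+2\sigma^2\|p-q\|^2.$$
Also $-2\sigma\|x-z\|\,\|x-q\|\le E(z)\le E(z')+\varepsilon$. Combine these and take the supremum over $z'$. □

Summation by parts gives Abel's inequality: if $0\le b_l\le\dots\le b_n$, then

$$\sum_{k=l}^nb_kh_k\le b_n\max\Big\{0,\ \max_{l\le k\le n}\sum_{i=k}^nh_i\Big\}.\tag{2.4}$$

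Let $\{\alpha_n\}\subset(0,1)$ with $\sum\alpha_n=\infty$. A *block* is a finite interval $I\subset\mathbb N$ with $\alpha(I):=\sum_{n\in I}\alpha_n\le2$. We call a real sequence $\{h_n\}$ *negligible* if
$$\lim_{l\to\infty}\ \sup\Big\{\sum_{n\in I}h_n:\ I\text{ is a block},\ \min I\ge l\Big\}\le0.$$
The terms of a convergent series are negligible, and so is the sum of two negligible sequences.

**Lemma 2.3.** *Let $V_n\ge0$ and $0<c\le1$. If $V_{n+1}\le(1-c\alpha_n)V_n+h_n$ for large $n$, with $\{h_n\}$ negligible, then $V_n\to0$.*

*Proof.* Partition $\mathbb N$ into blocks $[l_k,l_{k+1})$, each of $\alpha$-sum at least $1$. Iterate the inequality on a block and apply (2.4). For large $k$ this gives numbers $\eta_k\to0$ such that
$$V_{l_{k+1}}\le e^{-c}V_{l_k}+\eta_k,\qquad V_n\le V_{l_k}+\eta_k\quad(l_k\le n\le l_{k+1}).$$
The conclusion follows. □

**Lemma 2.4.** *Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $\mathcal F_n=\sigma(\xi_1,\dots,\xi_{n-1})$. Let $Y_n$ be integrable and $\mathcal F_{n+1}$-measurable, with $\mathbb E[Y_n\mid\mathcal F_n]=0$.*

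*(i) If $\sum\mathbb E\min\{|Y_n|,Y_n^2\}<\infty$, then $\sum Y_n$ converges almost surely.*

*(ii) Suppose that $\sup n\alpha_n<\infty$, $|Y_n|\le L(\xi_n)$ and $\mathbb EL(\xi)<\infty$. Then, almost surely, $\sum\alpha_n^2L(\xi_n)^2<\infty$ and $\{\alpha_nY_n\}$ is negligible.*

*Proof.* Both parts use the standard truncation argument.

(i) Put $Y_n'=Y_n1_{\{|Y_n|\le1\}}$ and $Y_n''=Y_n-Y_n'$. The series $\sum(Y_n'-\mathbb E[Y'_n\mid\mathcal F_n])$ is an $L^2$-bounded martingale. The corresponding series for $Y_n''$ converges absolutely almost surely, because $\sum\mathbb E|Y_n''|<\infty$. Their sum is $\sum Y_n$.

(ii) By the Borel–Cantelli lemma, $L(\xi_n)\le n$ eventually. Moreover, $\sum n^{-2}\mathbb E[L^21_{\{L\le n\}}]\le2\mathbb EL$. This proves the first assertion. With $Y'_n=Y_n1_{\{L(\xi_n)\le n\}}$, it also shows that $\sum\alpha_n(Y_n'-\mathbb E[Y_n'\mid\mathcal F_n])$ converges almost surely. Finally, $Y_n=Y_n'$ eventually, and $|\mathbb E[Y'_n\mid\mathcal F_n]|\le\mathbb E[L1_{\{L>n\}}]\to0$. □

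## 3. Main Result

**Assumption 3.1.** Let $0\le j\le N$ and $1\le i\le m$.

(1) $H$ and $H_j$ are real Hilbert spaces, and $A_j:H\to H_j$ is bounded and linear, with $H_0=H$ and $A_0=I$. The set $K_j\subset H_j$ is nonempty, closed and convex. The function $\psi_j:K_j\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The mapping $S_i:H\to CB(H)$ is $\kappa_i$-strictly pseudo-contractive.

(2) $(\Xi,\Sigma,\mu)$ is a complete probability space. For each $\xi\in\Xi$, the bifunction $f_j(\xi;\cdot,\cdot)$ satisfies (A1)–(A4) on $K_j$. Its resolvent $T_r^{j,\xi}a$, formed with $\psi_j$, is measurable in $\xi$ for each $r$ and $a$. For each $y\in K_j$, the function $(\xi,w)\mapsto f_j(\xi;y,w)$ is jointly measurable, and there is an integrable $M_{j,y}\ge0$ with
$$f_j(\xi;y,w)\ge-M_{j,y}(\xi)(1+\|w\|),\quad\forall\,w\in K_j.$$

(3) The set $\Omega$ given by (1.2) and (1.4) is nonempty. Fix $u\in H$, and put $p=P_\Omega u$ and $p_j=A_jp$. There are integrable $\varphi_j:\Xi\to H_j$ with $\mathbb E\varphi_j=0$ such that, for almost every $\xi$,

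$$f_j(\xi;p_j,y)+\psi_j(y)-\psi_j(p_j)\ge\langle\varphi_j(\xi),y-p_j\rangle,\quad\forall\,y\in K_j.\tag{3.1}$$

We write $\varphi=(\varphi_0,\dots,\varphi_N)\in\bigoplus_jH_j$.

**Remark 3.1.** By (A2), $f_j(\xi;w,y)\le M_{j,y}(\xi)(1+\|w\|)$. Hence $F_j$ is finite, and it satisfies (A1)–(A4) by Fatou's lemma. Lemmas 2.1 and 2.2 then show that $\Omega$ is closed and convex, so $p$ is well defined.

If $\Xi$ is a single point, the measurability conditions and lower bounds hold automatically, and (3.1) holds with $\varphi=0$. Section 4 verifies (3.1) for two classes of random problems. The algorithm never evaluates $\varphi$.

**Algorithm 3.1.** Take $\beta_0,\dots,\beta_m>0$ with sum $1$ and $\beta_0>\max_i\kappa_i$. Take $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Choose $x_1\in H$ and $w_{j,1}\in H_j$. Draw independent samples $\xi_n$ with law $\mu$, and compute

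$$\begin{cases}w_{j,n+1}=T^{j,\xi_n}_{r_n}\big((1-s_n)w_{j,n}+s_nA_jx_n\big),\quad 0\le j\le N,\\ u_n=x_n-\sum_{j=0}^N\lambda_{j,n}A_j^*(A_jx_n-w_{j,n+1}),\\ y_n=\beta_0u_n+\sum_{i=1}^m\beta_iz^i_n,\quad z^i_n\in S_iu_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases}\tag{3.2}$$

Each $z_n^i$ is a measurable function of $\xi_1,\dots,\xi_n$. For each $i$, it is chosen by one of the following rules.

- **(S1)** *Nearest point to a probe.* Put $\sigma=2/(1-\beta_0)$ and $t_n=u_n+\sigma(q_n-u_n)$, and require
$$\|z^i_n-t_n\|^2\le d(t_n,S_iu_n)^2+\varepsilon_n.$$
Here $0<\varepsilon_n\to0$, and $\{q_n\}$ is a fixed sequence which visits every open ball of $H$ with bounded gaps. The bound may depend on the ball.
- **(S2)** *Roughly farthest point.* Require $\|u_n-z_n^i\|\ge c_iR_{S_i}(u_n)$ for a fixed $c_i\in(0,1)$.
- **(S3)** *Any point.* This is allowed if $v_k\rightharpoonup v$ and $d(v_k,S_iv_k)\to0$ imply $S_iv=\{v\}$.

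The remaining parameters are deterministic and follow one of two regimes.

- **(I)** *Exact data.* $\Xi$ is a single point, $s_n=1$, $\inf_nr_n>0$, $\inf_{j,n}\lambda_{j,n}>0$ and $\sum_j\lambda_{j,n}\|A_j\|^2\le1$.
- **(II)** *Sampled data.* All the Hilbert spaces are separable, $\lambda_{j,n}=\lambda_n$ and $r_n=s_n=\lambda_n/(1+\lambda_n)$, where $0<\lambda_n\to0$. With $\nu_n=\alpha_n/\lambda_n$, we require $\nu_n\to0$, $\sum|\nu_{n+1}-\nu_n|<\infty$, $\sup n\alpha_n<\infty$ and

$$\sum_{n=1}^\infty\mathbb E\min\{\lambda_n\|\varphi\|,\ \lambda_n^2\|\varphi\|^2\}<\infty.\tag{3.3}$$

**Remark 3.2.** A point satisfying (S2) always exists. Rule (S1) is available whenever $H$ is separable: take a dense sequence $q^{(0)},q^{(1)},\dots$ and put $q_n=q^{(l)}$ when $n$ is an odd multiple of $2^l$.

Regime (I) with $\lambda_{j,n}=\theta_{j,n}\gamma_{j,n}$ is exactly the iteration (1.3). The conditions $\beta_0>\max\kappa_i$ and $\inf\theta_{j,n}\gamma_{j,n}>0$ are not stated in [20], but the proof there uses them.

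**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and let $\{x_n\}$ be generated by Algorithm 3.1. In regime (I), $x_n\to P_\Omega u$. In regime (II), almost surely, $x_n\to P_\Omega u$ and $w_{j,n}\to A_jP_\Omega u$ for every $j$.*

*Proof.* In regime (I) put $\omega=0$ and $\lambda_n=1$. In regime (II) put $\omega=1$. In both cases $\nu_n=\alpha_n/\lambda_n\to0$. Define
$$d_{j,n}=A_jx_n-w_{j,n+1},\qquad W_n=(w_{j,n}-p_j)_j,\qquad V_n=\|x_n-p\|^2+\omega\|W_n\|^2,$$
$$e_n=\lambda_n\varphi(\xi_n),\qquad\zeta_n=-2\langle e_n,W_n\rangle+2\|e_n\|^2,$$
$$D_n=\sum_j\lambda_{j,n}\|d_{j,n}\|^2+\frac\omega2\|W_{n+1}-W_n\|^2+\sum_i\beta_i(\beta_0-\kappa_i)\|u_n-z_n^i\|^2.$$
In regime (I), $\varphi=0$ and hence $\zeta_n=0$. We consider only indices $n\ge n_0$, where $n_0$ is so large that $\lambda_n\le1$, $\nu_n\le\frac12$ and $\sum_j\lambda_{j,n}\|A_j\|^2\le1$ from then on.

**Step 1: A descent inequality.** Put
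$$b_{j,n}=\frac{1-s_n}{r_n}(w_{j,n}-w_{j,n+1})+\frac{s_n}{r_n}d_{j,n}=\frac\omega{\lambda_n}(w_{j,n}-w_{j,n+1})+\frac{s_n}{r_n}d_{j,n}.$$
By (2.2) and (A2), for $y\in\operatorname{dom}\psi_j$,

$$f_j(\xi_n;y,w_{j,n+1})+\psi_j(w_{j,n+1})-\psi_j(y)\le\langle b_{j,n},w_{j,n+1}-y\rangle.\tag{3.4}$$

Taking $y=p_j$ and using (3.1), we get $\langle b_{j,n}-\varphi_j(\xi_n),w_{j,n+1}-p_j\rangle\ge0$. In regime (I) this says that $\langle d_{j,n},w_{j,n+1}-p_j\rangle\ge0$. In regime (II) it gives
$$\begin{aligned}-2\lambda_n\sum_j\langle d_{j,n},w_{j,n+1}-p_j\rangle&\le2\langle W_n-W_{n+1},W_{n+1}\rangle-2\langle e_n,W_{n+1}\rangle\\&\le\|W_n\|^2-\|W_{n+1}\|^2-\tfrac12\|W_{n+1}-W_n\|^2+\zeta_n.\end{aligned}$$

The Cauchy–Schwarz inequality gives $\|u_n-x_n\|^2\le\sum_j\lambda_{j,n}\|d_{j,n}\|^2$. Since $A_j(x_n-p)=d_{j,n}+w_{j,n+1}-p_j$, it follows that
$$\|u_n-p\|^2\le\|x_n-p\|^2-\sum_j\lambda_{j,n}\|d_{j,n}\|^2-2\sum_j\lambda_{j,n}\langle d_{j,n},w_{j,n+1}-p_j\rangle.$$
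The identity for the squared norm of a convex combination and Lemma 2.2(i) give
$$\|y_n-p\|^2\le\|u_n-p\|^2-\sum_i\beta_i(\beta_0-\kappa_i)\|u_n-z_n^i\|^2.$$
In both regimes, therefore,

$$\|y_n-p\|^2+\omega\|W_{n+1}\|^2\le V_n-D_n+\zeta_n.\tag{3.5}$$

There is also a constant $C$ such that

$$\|u_n-x_n\|^2+\|y_n-u_n\|^2+\sum_i\|u_n-z^i_n\|^2+\omega\|W_{n+1}-W_n\|^2+\lambda_n\sum_j\|d_{j,n}\|^2\le CD_n.\tag{3.6}$$

Now $w_{j,n}-p_j=(w_{j,n}-w_{j,n+1})-d_{j,n}+A_j(x_n-p)$. Together with (3.6), this yields a constant $c\in(0,1]$ with
$$cV_n\le\|y_n-p\|^2+D_n/\lambda_n.$$
Put $\Delta_n=\min\{\|u-p\|^2,\ 2\langle u-p,x_{n+1}-p\rangle\}$. Convexity and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ give
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|y_n-p\|^2+\alpha_n\Delta_n.$$
Combining the last two displays with (3.5) and $\nu_n\le\frac12$, we obtain

$$V_{n+1}\le(1-c\alpha_n)V_n-\tfrac12D_n+\alpha_n\Delta_n+\zeta_n.\tag{3.7}$$

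**Step 2: Almost surely, $\{V_n\}$ is bounded and $\sum\zeta_n$ converges.** Let $V_n^*=\max\{1,V_1,\dots,V_n\}$. In regime (II), the variables $\langle e_n,W_n\rangle/V_n^*$ are martingale differences of modulus at most $\|e_n\|$. By (3.3) and Lemma 2.4(i), their series converges almost surely. Condition (3.3) also gives $\sum\|e_n\|^2<\infty$ almost surely. Hence $\sum\zeta_n/V_n^*$ converges almost surely in both regimes.

Fix such a sample path. Choose $n_1\ge n_0$ so that every sum of consecutive terms of this series, from $n_1$ on, has modulus at most $\frac12$. Let $M=\max\{V_{n_1},\|u-p\|^2/c\}$. By (3.7),
$$V_{k+1}\le\max\{V_k,M\}+\zeta_k.$$
For $n\ge n_1$, let $l$ be the last index in $[n_1,n]$ with $V_l\le M$. Then (2.4) gives
$$V_{n+1}\le M+\sum_{k=l}^n\zeta_k\le M+\tfrac12V_n^*.$$
By induction, $V_n^*\le\max\{V^*_{n_1},2M\}$. As $\{V_n^*\}$ is monotone and bounded, Abel's test shows that $\sum\zeta_n$ converges.

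Summing (3.7), we find a path-dependent constant $C_1$ such that

$$\sum_{n\in I}D_n\le C_1\quad\text{for every block }I\subset[n_0,\infty).\tag{3.8}$$

By this, (3.6) and the bound on $V_n$, all sequences in (3.2) are bounded.

**Step 3: Test functions for regime (II).** By Lemma 2.1(ii) and the Lindelöf property, there is a nonempty countable set $E_j\subset\operatorname{dom}\psi_j$ with

$$MEP(F_j,\psi_j)=\bigcap_{y\in E_j}\{w\in K_j:F_j(y,w)+\psi_j(w)\le\psi_j(y)\}.\tag{3.9}$$

Fix $j$ and $y\in E_j$. Put $g(\xi,w)=f_j(\xi;y,w)+\psi_j(w)-\psi_j(y)$ on $K_j$, and $g=+\infty$ elsewhere. Since $\psi_j$ has a continuous affine minorant, $g(\xi,w)\ge-L_0(\xi)(1+\|w\|)$ for an integrable $L_0\ge0$. For $l\in\mathbb N$ define
$$L_l=L_0+l,\qquad g_l(\xi,w)=\inf_{v\in H_j}\{g(\xi,v)+L_l(\xi)\|w-v\|\}.$$

The function $g_l$ is convex and $L_l(\xi)$-Lipschitz in $w$. It is measurable in $\xi$ by the measurable projection theorem. By lower semicontinuity, it increases to $g$ as $l\to\infty$. Since $g(\xi,y)=0$,
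$$-L_0(\xi)(1+\|w\|)\le g_l(\xi,w)\le L_l(\xi)\|w-y\|.$$
Thus $\bar g_l=\mathbb Eg_l(\xi,\cdot)$ is finite, convex and Lipschitz.

For $B\in\mathbb N$, apply Lemma 2.4(ii) to
$$Y_n=\big(\bar g_l(w_{j,n})-g_l(\xi_n,w_{j,n})\big)1_{\{\|w_{j,n}\|\le B\}}.$$
This is permitted because $w_{j,n}$ is $\mathcal F_n$-measurable and $|Y_n|\le(L_l(\xi_n)+\mathbb EL_l)(1+B+\|y\|)$. There are only countably many choices of $(j,y,l,B)$, and $\{w_{j,n}\}$ is bounded almost surely. So, almost surely, for all $j$, $y$ and $l$,

$$\sum_n\alpha_n^2L_l(\xi_n)^2<\infty,\qquad\big\{\alpha_n\big(\bar g_l(w_{j,n})-g_l(\xi_n,w_{j,n})\big)\big\}\text{ is negligible}.\tag{3.10}$$

From now on, fix a path on which all the preceding conclusions hold.

**Step 4: Weak limits of block averages belong to $\Omega$.** Let $I_k$ be blocks with $\min I_k\to\infty$ and $\inf_k\alpha(I_k)>0$. Write
$$[v_n]_k=\alpha(I_k)^{-1}\sum_{n\in I_k}\alpha_nv_n,$$
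and suppose that $[x_n]_k\rightharpoonup v$. By (3.8),
$$[D_n/\lambda_n]_k\le C_1\,\alpha(I_k)^{-1}\max_{n\in I_k}\nu_n\to0.$$
By (3.6) and $\alpha_n\to0$, the averages of $\|d_{j,n}\|$, $\|u_n-x_n\|$, $\|x_{n+1}-x_n\|$ and $\omega\|W_{n+1}-W_n\|$ all tend to zero. In particular,

$$[u_n]_k\rightharpoonup v,\qquad[x_{n+1}]_k\rightharpoonup v,\qquad[w_{j,n+1}]_k\rightharpoonup A_jv.\tag{3.11}$$

*(a) The equilibrium constraints.* Fix $j$ and $y\in\operatorname{dom}\psi_j$, and define $g$ as in Step 3. By (3.4),
$$\alpha_ng(\xi_n,w_{j,n+1})\le\frac{\omega\nu_n}2\big(\|w_{j,n}-y\|^2-\|w_{j,n+1}-y\|^2\big)+\alpha_n\frac{s_n}{r_n}\|d_{j,n}\|\,\|w_{j,n+1}-y\|.$$
The ratio $s_n/r_n$ is bounded, so the sum of the last term over $I_k$ tends to zero. The first term vanishes in regime (I). In regime (II), summation by parts bounds its sum over $I_k$ by
$$\tfrac12\sup_n\|w_{j,n}-y\|^2\Big(\nu_{\min I_k}+\sum_{n\ge\min I_k}|\nu_{n+1}-\nu_n|\Big),$$
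which tends to zero. Hence

$$\limsup_{k\to\infty}\,[g(\xi_n,w_{j,n+1})]_k\le0.\tag{3.12}$$

In regime (I), $g$ does not depend on $\xi$. Jensen's inequality, weak lower semicontinuity and (3.11) give $g(A_jv)\le0$. As $y$ was arbitrary, Lemma 2.1(ii) gives $A_jv\in MEP(F_j,\psi_j)$.

In regime (II), take $y\in E_j$ and $l\in\mathbb N$. By (3.8) and (3.10),
$$\sum_{n\in I_k}\alpha_nL_l(\xi_n)\|w_{j,n+1}-w_{j,n}\|\le\Big(2C_1\sum_{n\in I_k}\alpha_n^2L_l(\xi_n)^2\Big)^{1/2}\to0.$$
Using Jensen's inequality, then (3.10), and then this estimate with $g_l\le g$, we obtain
$$\bar g_l([w_{j,n}]_k)\le[\bar g_l(w_{j,n})]_k\le[g_l(\xi_n,w_{j,n})]_k+o(1)\le[g(\xi_n,w_{j,n+1})]_k+o(1).$$
Since $[w_{j,n}]_k\rightharpoonup A_jv$, (3.12) gives $\bar g_l(A_jv)\le0$. By monotone convergence, $\mathbb Eg(\xi,A_jv)\le0$. Now (3.9) gives $A_jv\in MEP(F_j,\psi_j)$.

*(b) The endpoint constraints.* Suppose that $v\notin End(S_i)$. By Lemma 2.2(i), there are a unit vector $b$ and $\eta>0$ with
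$$\langle b,v\rangle>a+2\eta,\qquad a=\sup_{x\in End(S_i)}\langle b,x\rangle.$$
Put $\rho=R_{S_i}$ under (S1) or (S2), and $\rho(x)=d(x,S_ix)$ under (S3). There is $\delta>0$ such that

$$\rho(u_n)\le\delta\quad\Longrightarrow\quad\langle b,u_n\rangle\le a+\eta.\tag{3.13}$$

Otherwise, weak compactness and Lemma 2.2(ii), or the hypothesis of (S3), would give an endpoint $x$ with $\langle b,x\rangle\ge a+\eta$.

Next, there are $\tau>0$ and an infinite set $\mathcal N\subset\mathbb N$ with bounded gaps such that $n\in\mathcal N$ and $D_n\le\tau$ imply $\rho(u_n)\le\delta$. Under (S2) or (S3), this follows from (3.6), with $\mathcal N$ consisting of all $n\ge n_0$. Under (S1), let $\mathcal N$ consist of all sufficiently large $n$ with $\|q_n-p\|<\delta/(4\sigma)$, and apply Lemma 2.2(iii) and (3.6).

Choose $G\in\mathbb N$ so that every interval $[n,n+G]$ meets $\mathcal N$. By (3.6) and boundedness,
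$$\|u_{l+1}-u_l\|\le C_2\big(\sqrt{D_l}+\sqrt{D_{l+1}}+\alpha_l\big)$$
for some $C_2$. After decreasing $\tau$, we therefore have the following for all large $n$. If $D_l\le\tau$ throughout $[n,n+G]$, then $\|u_l-u_n\|\le\eta$ throughout this interval. Applying (3.13) at an index of $\mathcal N$ in the interval then gives $\langle b,u_n\rangle\le a+2\eta$.

By (3.8), this covers all but at most $G+(G+1)C_1/\tau$ indices $n\in I_k$. The total weight of the exceptional indices tends to zero, because $\alpha_n\to0$. Thus (3.11) gives $\langle b,v\rangle\le a+2\eta$, a contradiction. We conclude that $v\in\Omega$.

**Step 5: Strong convergence.** We claim that $\{\alpha_n\langle u-p,x_{n+1}-p\rangle\}$ is negligible. If not, there are $\delta>0$ and blocks $I_k$, with $\min I_k\to\infty$, on which its sum is at least $\delta$. Since $\{x_n\}$ is bounded, $\inf_k\alpha(I_k)>0$, and we may assume that $[x_n]_k\rightharpoonup v$. Step 4 gives $v\in\Omega$, while (3.11) gives $\langle u-p,v-p\rangle\ge\delta/2$. This contradicts $p=P_\Omega u$.

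Since $\sum\zeta_n$ converges, $\{\alpha_n\Delta_n+\zeta_n\}$ is negligible. By (3.7) and Lemma 2.3, $V_n\to0$. □

**Corollary 3.1.** *Let Assumption 3.1 hold in separable spaces. Run (3.2) with $\beta_i$ and $z_n^i$ as in Algorithm 3.1, $\lambda_{j,n}=\lambda_n$ and $r_n=s_n=\lambda_n/(1+\lambda_n)$. Then $x_n\to P_\Omega u$ almost surely in each of the following cases.*

*(a) $\lambda_n=n^{-b}$ with $\frac12<b<1$, $\alpha_n=1/(2n)$, and $\mathbb E\|\varphi\|^{1/b}<\infty$.*

*(b) $\lambda_n=1/n$, $\alpha_n=1/(n\log(n+2))$, and $\mathbb E\big[\|\varphi\|\log(1+\|\varphi\|)\big]<\infty$.*

*(c) $\mathbb E\Phi(\|\varphi\|)<\infty$, where $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing with $\Phi(t)/t\to\infty$, and $\lambda_n,\alpha_n$ are the sequences constructed below, which depend only on $\Phi$.*

*Proof.* Put $Q(t)=\sum_n\min\{\lambda_nt,\lambda_n^2t^2\}$. This function is nondecreasing, and (3.3) says that $\mathbb EQ(\|\varphi\|)<\infty$. Let $t\ge1$.

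In (a), splitting the sum at $n=t^{1/b}$ gives $Q(t)\le C_bt^{1/b}$. Whenever $\lambda_n\le1/n$, splitting at $n=t$ gives
$$Q(t)\le t\Lambda_{\lfloor t\rfloor}+2t,\qquad\Lambda_n=\sum_{k\le n}\lambda_k.$$
This proves (3.3) in (b). The other parameter conditions are immediate in these two cases.

For (c), put $G_n=1-2^{-n}+\inf_{t\ge n}\Phi(t)/t$, which increases strictly to infinity. Starting from $\Lambda_0=0$, set
$$\lambda_n=\min\{1/n,\ G_n-\Lambda_{n-1}\},\qquad\alpha_n=\lambda_n/(1+\Lambda_n).$$
Then $\lambda_n>0$ and $\Lambda_n\le G_n$, so $Q(t)\le\Phi(t)+3t$. Either $\lambda_n=1/n$ eventually, or $\Lambda_n=G_n$ infinitely often. Hence $\Lambda_n\to\infty$. It follows that $\nu_n\downarrow0$, and $\sum\alpha_n=\infty$ by the Abel–Dini theorem. Finally, $n\alpha_n\le1$. □

Part (c) cannot be extended to $\Phi(t)=t$, even by a different algorithm. The proof uses the rare-atom argument of Bahadur and Savage [1]; see also Dembo and Peres [9]. Let $J$ denote the rotation of $\mathbb R^2$ through a right angle.

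**Theorem 3.2.** *Let $H=K_0=\mathbb R^2$, $N=0$, $\psi_0=0$, $S_i=I$ and $\|u\|=1$. Let $f_0(\xi;x,y)=\xi\langle Jx,y\rangle$, $\xi\in\mathbb R$. Then Assumption 3.1 holds for every law of $\xi$ with a finite first moment. However, there are no Borel mappings $\Gamma_n$ such that*
$$x_n=\Gamma_n(\xi_1,\dots,\xi_n,U)$$
*converges in probability to $P_\Omega u$ for all these laws. Here $U$ is an independent uniform random variable.*

*Proof.* If $\mathbb E\xi=0$, then $\Omega=\mathbb R^2$ and $p=u$. Otherwise $\Omega=\{0\}$ and $p=0$. In either case Assumption 3.1 holds with $M_{0,y}=|\xi|\,\|y\|$ and $\varphi_0=\xi Jp$.

Suppose that such $\Gamma_n$ exist. Put $c_1=1$, $c_l=-2^{1-l}$ for $l\ge2$, and $\tau_1=\frac14$. Given $\tau_1,\dots,\tau_k$, let
$$\mu_k=\Big(1-\sum_{l\le k}\tau_l\Big)\delta_0+\sum_{l\le k}\tau_l\,\delta_{c_l/\tau_l}.$$
Its mean is $2^{1-k}\ne0$. We may therefore choose $n_k$, larger than all earlier choices, with $\mathbb P_{\mu_k}(\|x_{n_k}\|<\frac12)\ge\frac34$. Put $\tau_{k+1}=\min\{\tau_k/2,\,1/(8n_k)\}$.

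Define $\mu$ by the same formula, with the sums taken over all $l$. Its absolute first moment is $\sum|c_l|=2$, and its mean is $\sum c_l=0$. Its total variation distance from $\mu_k$ is at most $\sum_{l>k}\tau_l\le1/(4n_k)$. The laws of the first $n_k$ samples thus differ by at most $\frac14$. Hence $\mathbb P_\mu(\|x_{n_k}\|<\frac12)\ge\frac12$ for every $k$. This contradicts convergence to $u$. □

The next two examples show that neither the selection rule nor the auxiliary vectors can simply be omitted.

**Example 3.1** (arbitrary selections fail). Let $H=\mathbb R\times L^2(0,\infty)$ and $u=(5,0)$. Take any $\alpha_n\in(0,\frac1{10}]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $t_n=\sum_{l<n}\alpha_l$ and
$$x_n=(1,1_{[t_n,t_n+1]}),\qquad y_n=\frac{x_{n+1}-\alpha_nu}{1-\alpha_n},\qquad z_n=2y_n-x_n.$$
Then $\|x_n\|^2=2$ and $x_n\rightharpoonup(1,0)$. Consecutive indicator functions have inner product $1-\alpha_n$, so
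$$\|z_n\|^2-\|x_n\|^2=4\langle y_n,y_n-x_n\rangle=-\frac{4\alpha_n(2-19\alpha_n)}{(1-\alpha_n)^2}<0.$$
Hence each linear operator $U_nx=\frac12\langle x,x_n\rangle z_n$ has norm less than $1$. Define
$$Sx=\overline{\operatorname{conv}}\{U_nx:n\in\mathbb N\}.$$
Then $S:H\to CB(H)$ is nonexpansive and $S0=\{0\}$.

For $x\neq0$, each $\langle U_nx,x\rangle$ is less than $\|x\|^2$, and their upper limit is at most $\|x\|^2/\sqrt2$. Thus $\sup_{z\in Sx}\langle z,x\rangle<\|x\|^2$, and $x\notin Sx$. So $0$ is the only fixed point of $S$.

On the other hand, $z_n=U_nx_n\in Sx_n$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)\frac12(x_n+z_n)$. This is (1.3) with $F_j=0$, $\psi_j=0$, $K_j=H_j$, $m=1$, $\kappa_1=\frac14$ and $\beta_0=\beta_1=\frac12$. All hypotheses of [20] hold, yet $\{x_n\}$ does not converge even weakly to $P_\Omega u=0$.

**Example 3.2** (sampling in (1.3) fails). Let $H=K_0=\mathbb R$, $f_0=0$, $S_1=I$ and $\psi_0=\psi_1=0$. Let $H_1=K_1=\mathbb C$, regarded as $\mathbb R^2$, and let $A_1x=x$, so that $A_1^*=\operatorname{Re}$. Put $f_1(\xi;w,y)=\langle B_\xi w,y-w\rangle$, where $\xi$ is uniform on $\{1,2\}$ and
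$$B_1w=2\mathrm i(w-1),\qquad B_2w=2\mathrm i.$$
Both operators are monotone, and their mean is $w\mapsto\mathrm iw$. Hence $\Omega=\{0\}$, and (3.1) holds with the bounded function $\varphi_1(\xi)=B_\xi0$.

The two sample resolvents send $1$ to $1$ and to $1-2r\mathrm i$. Both points have real part $1$. Therefore (1.3), run with sample resolvents from $x_1=u=1$, stays at $1$ for every choice of parameters. In regime (II), Theorem 3.1 gives $x_n\to0$ almost surely.

## 4. Applications

In this section the spaces are separable, Assumption 3.1(1) holds, and $(\Xi,\Sigma,\mu)$ is complete. We run Algorithm 3.1 with the parameters of Corollary 3.1(b).

### 4.1. Application to stochastic split mixed variational inequalities

Let $B_j(\xi,\cdot):K_j\to H_j$ be monotone and continuous. Suppose that $B_j(\cdot,y)$ is integrable for each $y$, with mean $\bar B_j(y)$. Let $\Omega$ be the set of common endpoints $x$ of the $S_i$ such that, for every $j$, $A_jx\in\operatorname{dom}\psi_j$ and
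$$\langle\bar B_j(A_jx),y-A_jx\rangle+\psi_j(y)-\psi_j(A_jx)\ge0,\quad\forall\,y\in K_j.$$
This is (1.2) with $f_j(\xi;x,y)=\langle B_j(\xi,x),y-x\rangle$.

**Corollary 4.1.** *Suppose that $\Omega\ne\emptyset$, and put $L_j(\xi)=\|B_j(\xi,A_jP_\Omega u)\|$. If $\mathbb E[L_j\log(1+L_j)]<\infty$ for every $j$, then $x_n\to P_\Omega u$ almost surely.*

*Proof.* Take
$$M_{j,y}(\xi)=(1+\|y\|)\|B_j(\xi,y)\|,\qquad\varphi_j(\xi)=B_j(\xi,p_j)-\bar B_j(p_j).$$
Then (3.1) follows from $p\in\Omega$. Extend $\psi_j$ by $+\infty$ outside $K_j$. The resolvent at $a$ is the unique solution $w$ of the jointly measurable equation $w=\operatorname{prox}_{r\psi_j}(a-rB_j(\xi,w))$. It is therefore measurable in $\xi$ by the projection theorem. Apply Corollary 3.1(b). □

No Lipschitz condition, growth condition or inverse strong monotonicity is required of $B_j$.

### 4.2. Application to stochastic split convex minimization

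Let $h_j(\xi,\cdot):H_j\to\mathbb R$ be convex and continuous. Suppose that $h_j(\cdot,y)$ is integrable for each $y$, with mean $\bar h_j(y)$. Take $f_j(\xi;x,y)=h_j(\xi,y)-h_j(\xi,x)$. The sample resolvents are then proximal mappings, and
$$\Omega=\Big\{x\in\bigcap_iEnd(S_i):\ A_jx\in\operatorname*{argmin}_{K_j}(\bar h_j+\psi_j)\text{ for all }j\Big\}.$$

**Corollary 4.2.** *Suppose that $\Omega\neq\emptyset$. Let each $h_j(\xi,\cdot)$ be $L_j(\xi)$-Lipschitz on a fixed ball about $A_jP_\Omega u$, where $\mathbb E[L_j\log(1+L_j)]<\infty$. Then $x_n\to P_\Omega u$ almost surely.*

*Proof.* Since $\bar h_j$ is continuous at $p_j$, the subdifferential sum rule [10] gives $\bar v_j\in\partial\bar h_j(p_j)$ with
$$\langle\bar v_j,y-p_j\rangle+\psi_j(y)-\psi_j(p_j)\ge0,\quad\forall\,y\in K_j.$$
In a separable space, under an integrable local Lipschitz bound, every subgradient of the mean is the mean of a measurable selection of sample subgradients [7, Theorem 2.7.2]. Thus $\bar v_j=\mathbb Ev_j$, where $v_j(\xi)\in\partial h_j(\xi,\cdot)(p_j)$.

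Then $\varphi_j=v_j-\bar v_j$ satisfies (3.1), and $\|\varphi_j\|\le L_j+\mathbb EL_j$. The required lower bound follows from
$$f_j(\xi;y,w)\ge h_j(\xi,p_j)-h_j(\xi,y)-L_j(\xi)\|w-p_j\|.$$
The resolvent is the unique minimizer of a jointly measurable function, so it is measurable by the projection theorem. Apply Corollary 3.1(b). □

## 5. Conclusion

The convergence theorem of [20] fails for arbitrary selections. With a nearest-point or farthest-point rule and the parameter conditions of regime (I), its conclusion holds without compact values or continuity of the mappings. In separable spaces and under Assumption 3.1, one auxiliary vector per output set extends that conclusion to bifunctions known only through samples. Any prescribed superlinear moment of the noise at the solution is sufficient, and no method works for all problems with only a first moment.
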